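\documentclass[twoside,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\title{Minimax Regret for User-Side Fairness in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender is fair on the user side when its groups of users receive nearly equal mean rewards. Huang et al.\ proposed Fair-LinUCB for this goal and proved an $O(d\sqrt T\log T)$ regret bound. Their theorem gives no fairness guarantee, and it implies that Fair-LinUCB eventually inherits the reward gap of the unconstrained optimum. In this paper we develop Parity-LinUCB, which competes with the best sequence of recommendations, chosen in hindsight, whose gap stays below a tolerance $\tau$ from round $t_0$ on. Contexts may be chosen adaptively, and there may be any number of groups. One version satisfies the bound of Huang et al.\ against this benchmark, under their assumptions and with their fairness factor removed. If the group shares are stable and at least $p$, and the groups can reach a common reward level, its gap at round $t$ is at most $\tau+\tilde O(d/\sqrt{pt})$. Neither condition can be dropped. Under the same conditions, a second version keeps the realized gap below $\tau$ in every round from $t_0$ on, with regret $\tilde O(d\sqrt{T/p}+\sqrt{T/(p\tau)}+t_0)$, provided that $t_0$ is at least of order $d^2/(p\tau^2)$ times logarithmic factors. We prove that this condition and all three terms are necessary up to logarithmic factors.
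\end{abstract}

\section{Introduction}

Contextual bandits are a standard model of personalized recommendation \cite{li}. A learner that maximizes total reward may serve one group of users much better than another. Huang, Labille, Wu, Lee and Heffernan \cite{huang} therefore asked that the cumulative mean rewards of the groups differ by at most a tolerance $\tau$. Their Fair-LinUCB adds a fairness term of weight at most $\Gamma$ to the LinUCB index, and their main theorem bounds its regret by $1+\Gamma/2$ times the usual LinUCB bound. They assess fairness by experiment.

\begin{table}[h]
\centering
\caption{Illustrative example}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Group 1 & Group 2\\
\midrule
Gain from the best video, algebra weeks & 0.8 & 0.4\\
Gain from the best video, geometry weeks & 0.4 & 0.6\\
\midrule
Long-run mean, always the best video & 0.6 & 0.5\\
Long-run mean, parity within each week & 0.4 & 0.4\\
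Long-run mean, parity of the running means & 0.5 & 0.5\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows why the choice of benchmark matters. A course alternates between two subjects, and a basic video with gain $0.4$ is always available. Any algorithm with sublinear regret against the best video, including Fair-LinUCB, ends with a gap of $0.1$. Enforcing parity week by week closes the gap but wastes reward. The best fair plan lets a group move ahead in one week and be caught in the next. We want to compete with such plans without knowing the reward parameter or the future contexts, and without assuming that contexts are identically distributed.

For general constraints, competing with the constrained optimum in hindsight is impossible \cite{mannor}. Parity of running means has a special property: raising the reward of the worst-off group only enlarges what the other groups may receive. We use this property to show that a threshold rule keeps up with every fair plan, group by group.

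Our contributions are three-fold.
\begin{enumerate}
\item We prove the bound of \cite{huang}, with $\Gamma$ replaced by $0$, against the best fair plan in hindsight, and we prove a fairness guarantee for the same algorithm (Theorem~\ref{th1}). When the unconstrained optimum is a fair plan, our regret is the one studied in \cite{huang}.
\item We keep the \emph{realized} gap below $\tau$, with no excess, in every round after a burn-in, while retaining $\sqrt T$ regret (Theorem~\ref{th2}).
\item We prove lower bounds that match Theorem~\ref{th2}, up to logarithmic factors, jointly in the horizon, the dimension, the smallest group share, the tolerance and the burn-in (Theorem~\ref{th3}).
\end{enumerate}

\section{Related Work}

\subsection{Bandits with Constraints}
Reward parity is a long-term constraint with signed costs. For i.i.d.\ contexts and a stationary benchmark, $\tilde O(\sqrt T)$ regret and cumulative violation are known with Slater's condition \cite{slivkins} and without it \cite{guo,benyahmed}. Liu et al.\ \cite{liu} tighten the constraints to obtain zero violation after a burn-in. The closest work in this line is that of Chzhen et al.\ \cite{chzhen}, who equalize average costs between groups at the final round, for i.i.d.\ contexts and known group shares.

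For adversarial contexts and signed costs, the benchmarks are weaker. Sarkar and Sinha \cite{sarkar} compete with policies that are feasible in each round separately, and Bernasconi et al.\ \cite{bernasconi} obtain a fraction of the optimum. These works treat more general constraints than we do. We know of no earlier $\sqrt T$ regret bound against all plans with fair running means. Such plans may change arbitrarily often and may build up a cumulative imbalance of order $\tau T$ in either direction.

\subsection{Fairness-aware Sequential Decisions}
Much of the fair bandit literature concerns fairness to arms \cite{joseph,grazzi}. Xue et al.\ \cite{xue} obtain minimax rates under a Lipschitz notion of individual fairness to users. Wen et al.\ \cite{wen} learn Markov decision policies under parity of expected group rewards. Energy shields \cite{cano} control running acceptance rates by overriding a given decision maker, and Sinclair et al.\ \cite{sinclair} determine the trade-off between envy and waste in stochastic allocation.

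We borrow several ideas. Switching behavior according to a balance computed from confidence bounds comes from conservative bandits \cite{wu}, and the safety margin is in the spirit of \cite{liu}. Intervening only at a boundary, and tracing a trajectory back to its last intervention, are classical devices for reflected processes and queues \cite{skorokhod,loynes}. Lemma~\ref{cube} is the standard hypercube argument \cite[Chapter 24]{ls}.

\section{Preliminary}

Vectors are bold, $\|\x\|_A=\sqrt{\x^{\mathrm T}A\x}$, and $a_+=\max\{a,0\}$. Intervals are sets of consecutive rounds.

\subsection{LinUCB Algorithm}\label{model}
In round $t\le T$ the environment presents a user from a group $s_t\in\{1,\dots,K\}$ and a finite set of arms with features $\x_{t,a}\in\mathbb R^d$. Both may depend on the history. We call this sequence the \emph{stream}. The learner picks $a_t$ and observes $r_t=\mu_t+\epsilon_t$, where $\mu_{t,a}=\langle\bm\theta^*,\x_{t,a}\rangle$ and $\mu_t=\mu_{t,a_t}$. As in the analysis of \cite{huang}, the noise is conditionally $1$-sub-Gaussian, $\|\x_{t,a}\|_2\le L$, $\|\bm\theta^*\|_2\le M$, $\mu_{t,a}\in[0,1]$, and the ridge parameter satisfies $\lambda\ge\max\{1,L^2\}$. We write $u_t=\max_a\mu_{t,a}$ and $\ell_t=\min_a\mu_{t,a}$.

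Let $A_t=\lambda I_d+\sum_{i<t}\x_{i,a_i}\x_{i,a_i}^{\mathrm T}$ and $\hat{\bm\theta}_t=A_t^{-1}\sum_{i<t}r_i\x_{i,a_i}$. For $\delta\in(0,1)$ put
\[
\alpha_t=\sqrt\lambda M+\sqrt{2\log\tfrac1\delta+d\log\bigl(1+\tfrac{tL^2}{d\lambda}\bigr)},\qquad
\hat\mu_{t,a}=\langle\hat{\bm\theta}_t,\x_{t,a}\rangle,\qquad
w_{t,a}=\alpha_t\|\x_{t,a}\|_{A_t^{-1}}.
\]
LinUCB maximizes $\hat\mu_{t,a}+w_{t,a}$. The next lemma holds for every rule of choosing arms.

\begin{lemma}[Theorem 2 and Lemmas 10 and 11 in \cite{abbasi}]\label{conf}
There is an event $\mathcal E_1$ of probability at least $1-\delta$ on which $|\hat\mu_{t,a}-\mu_{t,a}|\le w_{t,a}$ for all $t$ and $a$. The widths $e_t=2w_{t,a_t}$ always satisfy
\[
\sum_{t\le T}e_t^2\le D:=8\alpha_T^2\,d\log\bigl(1+TL^2/(d\lambda)\bigr).
\]
\end{lemma}

\subsection{Regret Bound of Fair-LinUCB}
In this notation, the main theorem of \cite{huang} states that with probability at least $1-\delta$, Fair-LinUCB satisfies
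\begin{equation}\label{old}
\sum_{t\le T}(u_t-\mu_t)\le(1+\Gamma/2)\sqrt{DT}.
\end{equation}
For an interval $I$ let $I^s=\{i\in I:s_i=s\}$, and let $n_t^s$ count the users of group $s$ up to round $t$. For any sequence $v$ define
\[
\bar v_t^s=\frac1{n_t^s}\sum_{i\le t:\,s_i=s}v_i,\qquad \gap_t(v)=\max_{g,h}\,(\bar v_t^g-\bar v_t^h),
\]
where the maximum is over the groups seen so far. The quantity $\gap_t(r)$ is the reward difference measured in \cite{huang}.

Every term on the left of \eqref{old} is nonnegative. Hence \eqref{old} implies
\[
|\gap_T(\mu)-\gap_T(u)|\le(1+\Gamma/2)\sqrt{DT}\big/\min_s n_T^s .
\]
If every group has a constant share of the users, the right side tends to zero. A bound of the form \eqref{old} thus rules out fairness whenever the unconstrained optimum stays unfair by a fixed margin. A theorem that guarantees fairness must use a fair benchmark.

\section{Contextual Bandits with Fairness Guarantees}

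\subsection{Problem Formulation}\label{prob}
Fix a tolerance $\tau\ge0$ and an integer burn-in $1\le t_0\le T$. A \emph{fair plan} for the realized stream is a sequence $z$ with
\[
0\le z_t\le u_t\quad(1\le t\le T),\qquad \gap_t(z)\le\tau\quad(t_0\le t\le T).
\]
This includes the mean rewards of every fair sequence of arms or lotteries, even one chosen with knowledge of $\bm\theta^*$ and of the whole stream. Our regret is
\[
R_T=\max_{z\text{ a fair plan}}\ \sum_{t\le T}(z_t-\mu_t).
\]
If $u$ is a fair plan, for instance if $\tau\ge1$, then $R_T$ is the left side of \eqref{old}.

Fix $\kappa\ge2\log(2KT^2/\delta)$. We call a stream \emph{regular} if there are shares $p_1,\dots,p_K\in[p,1]$, where $p>0$, and a level $c\in[0,1]$ such that for every group $s$ and interval $I\subseteq[1,T]$,
\begin{gather}
\bigl||I^s|-p_s|I|\bigr|\le\sqrt{\kappa p_s|I|}+\kappa,\label{share}\\
\sum_{i\in I^s}(\ell_i-c)\le\sqrt{\kappa|I^s|},\qquad \sum_{i\in I^s}(c-u_i)\le\sqrt{\kappa|I^s|}.\label{level}
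\end{gather}
Condition \eqref{share} concerns only the group labels. Condition \eqref{level} holds whenever $\ell_t\le c\le u_t$ for all $t$. For example, it holds if an arm of mean zero is always offered, however the other arms are chosen. The learner does not know $c$ or the individual shares. Section~\ref{need} shows that neither condition can be dropped.

\subsection{Parity-LinUCB Algorithm}
Algorithm~\ref{alg} assigns a \emph{credit} $y_t$ to each round. It follows LinUCB unless the mean credit of the arriving group would lead that of another group by at least $H_t/t$ even if the current credit were zero. In that case it plays the arm with the smallest lower confidence bound. Such a round either yields a mean reward close to $\ell_t$ or reduces the uncertainty about $\bm\theta^*$.

\begin{algorithm}[h]
\caption{Parity-LinUCB}\label{alg}
\begin{algorithmic}[1]
\STATE Input: thresholds $H_t$ and a credit rule
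\FOR{$t=1,\dots,T$}
\STATE Observe $s=s_t$ and the arms, and let $Y=\sum_{i<t:\,s_i=s}y_i$
\STATE $f_t\leftarrow\min\{\bar y^h_{t-1}:h\ne s,\ n^h_{t-1}\ge1\}$, with $\min\emptyset=\infty$
\IF{$Y/n_t^s<f_t+H_t/t$}
\STATE $a_t\leftarrow\arg\max_a(\hat\mu_{t,a}+w_{t,a})$ \quad(a \emph{high} round)
\ELSE
\STATE $a_t\leftarrow\arg\min_a(\hat\mu_{t,a}-w_{t,a})$ \quad(a \emph{low} round)
\ENDIF
\STATE Observe $r_t$, record $y_t$, and update the ridge estimate
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $U_t=\min\{1,\hat\mu_{t,a_t}+w_{t,a_t}\}$. We study two versions:
\begin{align*}
\text{optimistic credits:}&\quad y_t=U_t, & H_t&=\tau t+4\sqrt{t_0t}+t_0;\\
\text{realized credits:}&\quad y_t=r_t, & H_t&=\tau\bigl(\max\{t,t_0\}-t_0/2\bigr).
\end{align*}
Each adds $O(K)$ operations per round to LinUCB.

\subsection{Regret and Fairness Analysis}
Our guarantees are stated in terms of
\[
\Lambda=(\sqrt D+6\sqrt\kappa)^2/p .
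\]

\begin{theorem}\label{th1}
Under the assumptions of Section~\ref{model}, run Parity-LinUCB with optimistic credits and any $\tau\ge0$.
\begin{enumerate}
\item[(a)] With no condition on the stream, with probability at least $1-\delta$,
\[
R_T\le\sqrt{DT}=2\alpha_T\sqrt{2Td\log(1+TL^2/(d\lambda))}.
\]
\item[(b)] Let $t_0\ge\Lambda$. With probability at least $1-2\delta$, if the stream is regular then
\[
\gap_t(r)\le\tau+12\sqrt{t_0/t}\qquad\text{for all }t_0\le t\le T .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Under the assumptions of Section~\ref{model}, run Parity-LinUCB with realized credits, $0<\tau\le1$ and $t_0\ge68\Lambda/\tau^2$. With probability at least $1-2\delta$, if the stream is regular then $\gap_t(r)\le\tau$ for all $t_0\le t\le T$, and
\begin{equation}\label{main}
R_T\le2\sqrt{\frac{DT}p}+44\sqrt{\frac{\kappa T}{p\tau}}+t_0\Bigl(2+\log\frac T{t_0}\Bigr).
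\end{equation}
The right side also bounds $T(\bar z_T^s-\bar\mu_T^s)$ for every fair plan $z$ and every group $s$.
\end{theorem}

On $\mathcal E_1$, the choice of $a_t$ gives
\begin{equation}\label{step}
\mu_t\le U_t\le\mu_t+e_t,\qquad U_t\ge u_t\text{ in high rounds},\qquad U_t\le\ell_t+e_t\text{ in low rounds}.
\end{equation}
The last inequality holds because $\hat\mu_{t,a_t}-w_{t,a_t}\le\ell_t$ in a low round.

\begin{proof}[Proof of Theorem~\ref{th1}(a)]
Work on $\mathcal E_1$ and fix a fair plan $z$. We have $\gap_t(z)\le H_t/t$ for all $t$, since $H_t/t\ge\tau$ always and $H_t/t\ge1$ for $t<t_0$.

We show by induction on $t$ that $\bar y_t^s\ge\bar z_t^s$ for every group seen so far. Only the means of $s=s_t$ change in round $t$. In a high round $y_t\ge u_t\ge z_t$, so the inequality is preserved. In a low round, let $h\ne s$ attain $f_t$. Since $y_t\ge0$,
\[
\bar y_t^s\ge\bar y_t^h+H_t/t\ge\bar z_t^h+H_t/t\ge\bar z_t^s .
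\]
This completes the induction. Summing over the groups and using \eqref{step} and Cauchy--Schwarz, we get
$\sum_t(z_t-\mu_t)\le\sum_t(U_t-\mu_t)\le\sum_te_t\le\sqrt{DT}$.
\end{proof}

The remaining claims need three technical lemmas.

\begin{lemma}\label{noise}
There is an event $\mathcal E_2$ of probability at least $1-\delta$ on which $|\sum_{i\in I^s}\epsilon_i|\le\sqrt{\kappa|I^s|}$ for all groups $s$ and intervals $I\subseteq[1,T]$.
\end{lemma}
\begin{proof}
Fix $s$ and $1\le j\le j'\le T$, and let $m=j'-j+1$. The sum $\sum_{i\le T}\epsilon_i\mathbf 1\{s_i=s,\ j\le n_i^s\le j'\}$ has predictable coefficients, at most $m$ of which are nonzero. It is therefore sub-Gaussian with variance proxy $m$, and it exceeds $\sqrt{\kappa m}$ in absolute value with probability at most $2e^{-\kappa/2}$. Every nonempty $I^s$ consists of the $j$th through $j'$th users of group $s$ for some $j,j'$. A union bound over at most $KT^2$ triples finishes the proof.
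\end{proof}

In the remaining proofs of this section we work on $\mathcal E_1\cap\mathcal E_2$ and assume that the stream is regular. The arguments are then deterministic. Put $t_1=\lceil16\kappa/p\rceil$. Note that $\kappa\ge1$ and $\Lambda\ge36\kappa/p\ge2t_1$.

\begin{lemma}\label{count}
Let $t_1\le t'\le t\le T$, $I=(t',t]$, $\Delta=t-t'$ and $\omega=\sqrt{\Delta/p}+\sqrt\kappa/p$. For every group $s$:
\begin{enumerate}
\item[(i)] $n_t^s\ge p_st/2$ and $|\bar\epsilon_t^s|\le1/2$.
\item[(ii)] $\bigl|\Delta-t|I^s|/n_t^s\bigr|\le4\sqrt\kappa\,\omega$.
\item[(iii)] If $|\bar v_{t'}^s|\le3/2$ and $\sum_{i\in I^s}v_i\le C\sqrt{|I^s|}$ with $C\ge0$, then $t\bar v_t^s\le t'\bar v_{t'}^s+(2C+6\sqrt\kappa)\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\kappa\le p_st/16$, condition \eqref{share} gives $|n_t^s-p_st|\le5p_st/16$. Thus $n_t^s\ge p_st/2\ge8\kappa$, and $|\bar\epsilon_t^s|\le\sqrt{\kappa/n_t^s}\le1/2$.

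(ii) Write $\Delta n_t^s-t|I^s|=\Delta(n_t^s-p_st)-t(|I^s|-p_s\Delta)$. By \eqref{share} and $\Delta\le t$, each of the two terms is at most $t(\sqrt{\kappa p_s\Delta}+\kappa)$ in absolute value. Divide by $n_t^s\ge p_st/2$ and use $p_s\ge p$.

(iii) We have the identity
\[
t\bar v_t^s-t'\bar v_{t'}^s=\frac t{n_t^s}\sum_{i\in I^s}v_i+\Bigl(\Delta-\frac{t|I^s|}{n_t^s}\Bigr)\bar v_{t'}^s .
\]
By \eqref{share}, $\sqrt{|I^s|}\le\sqrt{p_s\Delta}+\sqrt\kappa$, so the first term is at most $2C\omega$. By (ii), the second is at most $6\sqrt\kappa\,\omega$.
\end{proof}

Let $\zeta_t=0$ for optimistic credits and $\zeta_t=\epsilon_t$ for realized credits. In both cases $y_t-\zeta_t\in[0,1]$, and \eqref{step} gives
\begin{equation}\label{credit}
y_t-\zeta_t\ge u_t-e_t\text{ in high rounds},\qquad y_t-\zeta_t\le\ell_t+e_t\text{ in low rounds}.
\end{equation}
Lemma~\ref{count}(i) shows that $\bar y_t^s\in[-1/2,3/2]$ for $t\ge t_1$, and Lemma~\ref{noise} shows that $-\sqrt\kappa\le y_t\le2\sqrt\kappa$. In Algorithm~\ref{alg} we have $\bar y_t^s=(Y+y_t)/n_t^s$. So for $t\ge t_1$ and $s=s_t$,
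\begin{equation}\label{edge}
\begin{aligned}
t(\bar y_t^s-f_t)&\le H_t+4\sqrt\kappa/p&&\text{in high rounds},\\
t(\bar y_t^s-f_t)&\ge H_t-2\sqrt\kappa/p&&\text{in low rounds}.
\end{aligned}
\end{equation}

\begin{lemma}\label{gaplemma}
Suppose that numbers $B_t$ satisfy
\[
H_{t'}+4\sqrt{\Lambda(t-t')}+\Lambda\le B_t\le2H_t\qquad\text{for all }t_1\le t'\le t\le T.
\]
Then $Q_t:=t\gap_t(y)\le B_t$ for all $t_1\le t\le T$.
\end{lemma}
\begin{proof}
Taking $t'=t$ shows that $H_t\ge\Lambda$. We use strong induction on $t$. Let $g\ne h$ be groups with the largest and the smallest mean credit at round $t$. Let $t'$ be the last round in $(t_1,t]$ that is a high round of $g$ or a low round of $h$. If there is none, let $t'=t_1$.

On $I=(t',t]$, all rounds of $g$ are low and all rounds of $h$ are high. By \eqref{credit}, \eqref{level}, Lemmas~\ref{conf} and~\ref{noise}, and Cauchy--Schwarz,
\[
\sum_{i\in I^g}(y_i-c)\le(\sqrt D+2\sqrt\kappa)\sqrt{|I^g|},\qquad
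\sum_{i\in I^h}(c-y_i)\le(\sqrt D+2\sqrt\kappa)\sqrt{|I^h|}.
\]
Apply Lemma~\ref{count}(iii) to $y-c$ on $g$ and to $c-y$ on $h$, and add. With $P=t'(\bar y_{t'}^g-\bar y_{t'}^h)$, this gives
\[
Q_t\le P+(4\sqrt D+20\sqrt\kappa)\omega .
\]
We claim that $P\le H_{t'}+4\sqrt\kappa/p$. There are three cases.
\begin{itemize}
\item If $t'=t_1$, then $P\le2t_1\le\Lambda\le H_{t'}$.
\item If $t'>t_1$ is a high round of $g$, the claim follows from \eqref{edge} and $f_{t'}\le\bar y_{t'}^h$.
\item If $t'>t_1$ is a low round of $h$, then \eqref{edge} gives
\[
P\le t'(\bar y_{t'}^g-f_{t'})-H_{t'}+2\sqrt\kappa/p\le Q_{t'}-H_{t'}+2\sqrt\kappa/p<Q_{t'}.
\]
This excludes $t'=t$, since $P=Q_t$ in that case. The induction hypothesis now gives $Q_{t'}\le B_{t'}\le2H_{t'}$, and the claim follows.
\end{itemize}
Since $\omega\ge1/p$ and $\kappa/p\le\Lambda/36$, we conclude that
\[
Q_t\le H_{t'}+4(\sqrt D+6\sqrt\kappa)\omega=H_{t'}+4\sqrt{\Lambda(t-t')}+4\sqrt{\Lambda\kappa/p}\le B_t.\qedhere
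\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(b)]
Since $\Lambda\le t_0$, Lemma~\ref{gaplemma} applies with $B_t=\tau t+8\sqrt{t_0t}+2t_0$. Hence $\gap_t(y)\le\tau+10\sqrt{t_0/t}$ for $t\ge t_0$. By \eqref{step}, $0\le\bar y_t^s-\bar\mu_t^s\le\sqrt{D/n_t^s}$. Also $|\bar\epsilon_t^s|\le\sqrt{\kappa/n_t^s}$. Therefore
\[
\gap_t(r)-\gap_t(y)\le(\sqrt D+2\sqrt\kappa)\sqrt{2/(pt)}\le2\sqrt{t_0/t}.\qedhere
\]
\end{proof}

With realized credits the induction of Theorem~\ref{th1}(a) fails. Bad luck in one group causes another group to be held back, and this loss can be passed on many times. We compare the algorithm with a slightly shrunken plan, so that each transfer earns a rebate that pays for the noise.

\begin{proof}[Proof of Theorem~\ref{th2}]
\emph{Fairness.} Take $B_t=\tau\max\{t,t_0\}$, which is at most $2H_t$. For $t'\le t$ and $\Delta=t-t'$, the AM--GM inequality and $17\Lambda/\tau\le\tau t_0/4$ give
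\[
4\sqrt{\Lambda\Delta}+\Lambda\le\frac{\tau\Delta}4+\frac{17\Lambda}\tau\le\frac{\tau(\Delta+t_0)}4\le\tau\bigl(\max\{t,t_0\}-\max\{t',t_0\}\bigr)+\frac{\tau t_0}2=B_t-H_{t'}.
\]
Lemma~\ref{gaplemma} yields $\gap_t(r)\le\tau$ for $t\ge t_0$.

\emph{A potential for the regret.} Fix a fair plan $z$. We use only that $z_t\in[0,1]$, that $\gap_t(z)\le\tau$ for $t\ge t_0$, and that
\begin{equation}\label{weak}
\sum_{i\in I^s}(z_i-u_i)\le\sqrt{\kappa|I^s|}\qquad\text{for all }s\text{ and }I.
\end{equation}
For $t\ge t_0$ define
\[
\beta=7\sqrt{\kappa/(p\tau)},\qquad\rho_t=\tfrac34t_0+\beta\sqrt t,\qquad\Phi_t^s=(t-\rho_t)\bar z_t^s-t\bar r_t^s .
\]
We have $\beta^2\le2\Lambda/\tau\le t_0/16$, so $\rho_t\le t$. Since $\bar r_{t_0}^s\ge-1/2$, we also have $\Phi_{t_0}^s\le t_0$.

\emph{Low rounds.} Let $t>t_0$ be a low round of $s$, and let $h$ attain $f_t$. By \eqref{edge} and $\bar z_t^s-\bar z_t^h\le\tau$,
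\begin{equation}\label{switch}
\Phi_t^s-\Phi_t^h\le\tau(t-\rho_t)-\tau(t-t_0/2)+2\sqrt\kappa/p\le-(\Lambda+\tau\beta\sqrt t).
\end{equation}
The last step uses $\tau t_0/4\ge17\Lambda$ and $2\sqrt\kappa/p\le\Lambda$.

\emph{Stretches of high rounds.} Let $t_0\le t'\le t$, and suppose that $s$ has no low round in $I=(t',t]$. Put $D_I=\sum_{i\in I}e_i^2$, and let $\Delta$ and $\omega$ be as in Lemma~\ref{count}. By \eqref{weak}, \eqref{credit} and Lemma~\ref{noise}, the sequence $v=z-r$ satisfies the hypotheses of Lemma~\ref{count}(iii) with $C=\sqrt{D_I}+2\sqrt\kappa$. Moreover, by $\rho_{t'}\le\rho_t\le t$ and Lemma~\ref{count}(ii),
\[
\rho_{t'}\bar z_{t'}^s-\rho_t\bar z_t^s\le\rho_t(\bar z_{t'}^s-\bar z_t^s)\le\rho_t\frac{|I^s|}{n_t^s}\le\frac{\rho_t\Delta}t+4\sqrt\kappa\,\omega .
\]
Adding the two estimates gives $\Phi_t^s-\Phi_{t'}^s\le(2\sqrt{D_I}+14\sqrt\kappa)\omega+\rho_t\Delta/t$. Next,
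\[
(2\sqrt{D_I}+14\sqrt\kappa)\frac{\sqrt\kappa}p\le3\sqrt{\frac{\Lambda\kappa}p}\le\Lambda,\qquad
14\sqrt{\frac{\kappa\Delta}p}=2\beta\sqrt{\tau\Delta}\le\tau\beta\sqrt t+\frac{\beta\Delta}{\sqrt t}.
\]
Hence
\begin{equation}\label{stretch}
\Phi_t^s-\Phi_{t'}^s\le(\Lambda+\tau\beta\sqrt t)+2\sqrt{\frac{D_I\Delta}p}+\frac{t_0\Delta}t+\frac{2\beta\Delta}{\sqrt t}.
\end{equation}

\emph{Tracing back.} Fix a group $s$, and set $T_0=T$ and $g_0=s$. Given $(T_j,g_j)$, let $T_{j+1}$ be the last low round of $g_j$ in $(t_0,T_j]$, and let $g_{j+1}$ attain $f_{T_{j+1}}$. If there is no such round, set $T_{j+1}=t_0$ and stop. For $j\ge1$, round $T_j$ belongs to $g_{j-1}\ne g_j$, so $T_{j+1}<T_j$ and the process ends. The intervals $I_j=(T_{j+1},T_j]$ partition $(t_0,T]$.

Apply \eqref{stretch} to $g_j$ on each $I_j$, and apply \eqref{switch} at each change of group. For $j\ge1$, the first bracket of \eqref{stretch} on $I_j$ is cancelled by \eqref{switch} at round $T_j$. By Cauchy--Schwarz and comparison with integrals,
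\[
\sum_j\sqrt{D_{I_j}|I_j|}\le\sqrt{DT},\qquad\sum_j\frac{|I_j|}{T_j}\le\log\frac T{t_0},\qquad\sum_j\frac{|I_j|}{\sqrt{T_j}}\le2\sqrt T .
\]
It follows that
\[
\Phi_T^s\le t_0+\Lambda+5\beta\sqrt T+2\sqrt{DT/p}+t_0\log(T/t_0).
\]
Finally, $T(\bar z_T^s-\bar\mu_T^s)\le\Phi_T^s+\rho_T+T|\bar\epsilon_T^s|$ and $T|\bar\epsilon_T^s|\le\sqrt{2\kappa T/p}$. Since $\Lambda\le t_0/4$, the total is at most the right side of \eqref{main}. Averaging over $s$ with weights $n_T^s/T$ proves \eqref{main}.
\end{proof}

\begin{corollary}\label{simple}
Treat $L,M,\lambda$ as constants, and let $K\le T$, $\delta=1/(12T^2)$ and $\kappa=2\log(2KT^2/\delta)$. Then $\Lambda=O(d^2\log^2T/p)$. With $t_0=\lceil\Lambda\rceil$, Theorem~\ref{th1} gives regret $O(d\sqrt T\log T)$ and gap $\tau+O(d\log T/\sqrt{pt})$. For any $t_0\ge68\Lambda/\tau^2$, Theorem~\ref{th2} gives gap at most $\tau$ and regret
\[
O\Bigl(\bigl(d\sqrt{T/p}+\sqrt{T/(p\tau)}+t_0\bigr)\log T\Bigr).
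\]
\end{corollary}

Comparing Theorem~\ref{th1} with \eqref{old}, we see that the factor $1+\Gamma/2$ has disappeared and that the gap is now controlled in every round from $t_0$ on.

The results also cover the usual stochastic setting. Suppose that the stream is i.i.d., that every group has probability at least $p$, and that some stationary policy gives all groups the same expected reward $c$. Bernstein's and Hoeffding's inequalities then give \eqref{share} and \eqref{level} with probability at least $1-2\delta$. Now take any stationary policy whose expected group rewards $\nu_s$ differ by at most $\tau$. By Hoeffding's inequality, $z_t=\nu_{s_t}$ satisfies \eqref{weak} with probability at least $1-\delta$. So \eqref{main} holds against that policy as well.

\section{Lower Bounds}

\subsection{Setup}
Let $d\ge2$ and $q\ge2$ be integers, and let $p=1/q$ and $T=nq$. The rounds form $n$ \emph{blocks}. Each block consists of $q-1$ users of group $+$ followed by one user of group $-$. Let $\mathcal I$ be the class of instances with this order of arrival, arm sets fixed in advance, $L=1$, $M=2$, independent standard Gaussian noise, and a level $c$ with $\ell_t\le c\le u_t$ for all $t$. All these streams are regular.

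We call a possibly randomized algorithm \emph{admissible} if, on every instance in $\mathcal I$,
\[
\E(\gap_t(r)-\tau)_+\le1/T\qquad\text{for all }t_0\le t\le T.
\]
All comparator plans in this section satisfy $\ell_t\le z_t\le u_t$, so lotteries over the arms attain them.

\subsection{Impact of the Dimension, Share, Tolerance and Burn-in}

\begin{theorem}\label{th3}
There is an absolute constant $c_0>0$ with the following property. Let $1/T<\tau\le c_0$ and $q\le t_0\le T$. If an algorithm is admissible, then $t_0\ge c_0d^2/(p\tau^2)$, and on some instance in $\mathcal I$ it has
\[
\E R_T\ge c_0\Bigl(d\sqrt{T/p}+\sqrt{T/(p\tau)}+t_0\Bigr).
\]
\end{theorem}

We first record the hypercube construction. Let $k=d-1$, $0<\eta\le1/(4k)$ and $\mathbf b=(1,0,\dots,0)$. For $\bm\sigma\in\{\pm1\}^k$ let $\bm\theta^*=(1,2\sqrt k\,\eta\bm\sigma)$. Group $-$ has the arms $(1/2,\bm\xi/(2\sqrt k))$ for $\bm\xi\in\{\pm1\}^k$. Their means are $1/2+\eta\langle\bm\sigma,\bm\xi\rangle$, and the largest is $u^*=1/2+k\eta$. The arms of group $+$ are multiples of $\mathbf b$ that do not depend on $\bm\sigma$.

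\begin{lemma}\label{cube}
If $1\le n_t^-\le1/(4\eta^2)$, then for every algorithm there is a $\bm\sigma$ with $\E\bar r_t^-\le u^*-k\eta/2$.
\end{lemma}
\begin{proof}
Flipping $\sigma_i$ changes every mean of group $-$ by $2\eta$ and no mean of group $+$. The two laws of the first $t$ rounds have relative entropy $2\eta^2n_t^-\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for uniform $\bm\sigma$, each round of group $-$ up to $t$ has $\xi_i\ne\sigma_i$ with probability at least $1/4$. Each such error costs $2\eta$. Summing over $i$ and averaging over the rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
It suffices to obtain each of the three regret terms on some instance.

\emph{Step 1: the burn-in.} Let $j_0=\lfloor t_0/q\rfloor$. Take $\eta=4\tau/k$, and give group $+$ the single arm $u^*\mathbf b$. These instances lie in $\mathcal I$, with $c=u^*$. If $j_0\le k^2/(64\tau^2)$, Lemma~\ref{cube} gives $\E\gap_{t_0}(r)\ge2\tau>\tau+1/T$, which contradicts admissibility. Therefore
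\begin{equation}\label{large}
n\ge j_0>k^2/(64\tau^2).
\end{equation}
This proves the claim about $t_0$. It also shows that $\tau n\ge\tau j_0>1/(64c_0)$, so we may assume that $\tau j_0$ exceeds any given absolute constant.

\emph{Step 2: the term $d\sqrt{T/p}$.} Take $\eta=1/(2\sqrt n)$, which is allowed by \eqref{large}. Give group $+$ the arms $\mathbf 0$ and $\mathbf b$, so that $c=1/2$ is a common level. The plan that gives $u^*$ to group $-$ and $u^*+\tau$ to group $+$ is fair. Admissibility gives $\E\bar r_T^+\le\E\bar r_T^-+\tau+1/T$. By Lemma~\ref{cube}, for some $\bm\sigma$,
\[
\E R_T\ge T(u^*-\E\bar r_T^-)-1\ge\frac k4\sqrt{T/p}-1\ge\frac d{16}\sqrt{T/p}.
\]

In the remaining steps $\bm\theta^*=\mathbf b$, and the learner may know this. Every user has the arm $\mathbf 0$, so $c=0$ is a common level. In an \emph{up} block the users of group $+$ also have the arm $\mathbf b$. In a \emph{down} block the user of group $-$ also has it. In an \emph{empty} block nobody does. Let $G_j$ be the number of up blocks minus the number of down blocks among the first $j$. Then $\bar u_{jq}^+-\bar u_{jq}^-=G_j/j$. During the next $q-1$ rounds $\bar u^-$ is unchanged and $\bar u^+$ moves by at most $1/j$. Hence
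\begin{equation}\label{walk}
\gap_t(u)\le(|G_j|+1)/j\qquad\text{for }jq\le t<(j+1)q.
\end{equation}
Put $W_j=j(\bar r_{jq}^+-\bar r_{jq}^-)$. Its increment over a block is the average reward of group $+$ in that block minus the reward of group $-$.

\emph{Step 3: the term $t_0$.} Let $m=\lfloor j_0/2\rfloor$. Both streams below start with $m$ up blocks. Let $S$ be the sum of $\mu_t$ over these blocks, divided by $q-1$. Its law is the same on both streams.

The first stream continues with empty blocks. For $j=\lceil t_0/q\rceil$, admissibility gives $\E S=\E W_j\le\tau j+1$. The second continues with $m$ down blocks and then empty blocks. There $G_i=0$ for $i\ge j_0$, so $u$ is a fair plan by \eqref{walk} and $\tau j_0\ge1$. On this stream
\[
\E R_T\ge(q-1)(m-\tau j-1)\ge qj_0/8\ge t_0/16 .
\]

\emph{Step 4: the term $\sqrt{T/(p\tau)}$.} We have $q/\tau\le t_0$, since $\tau j_0\ge1$. If $t_0>T/2$, then $\sqrt{T/(p\tau)}\le\sqrt2\,t_0$ and Step~3 suffices. So assume $t_0\le T/2$.

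Let the first $\lceil n/2\rceil$ blocks be empty. Continue with down blocks, and reverse the direction exactly when one more block of the current type would violate $|G_j|\le\tau j-1$. Since $\tau n$ is large, the reversed step respects this inequality. By \eqref{walk}, $u$ is a fair plan. A maximal run of up or down blocks has length at most $2\tau n$, so there are at least $1/(5\tau)$ runs. At least $1/(20\tau)$ of them are up runs that begin and end with a reversal.

Consider such a run, made of blocks $j+1,\dots,j'$, and let $m=j'-j$. The two reversals imply $G_j<2-\tau j$ and $G_{j'}>\tau j'-2$. Thus
\[
m>\tau(j+j')-4\ge\tau n-4 .
\]
Let $S\le m$ be the sum of $\mu_t$ over the run, divided by $q-1$. Then $W_{j'}-W_j=S+N$, where $N$ is a fixed linear combination of the noise variables. It is a centered Gaussian with variance at least $m$. Let
\[
V=(|W_j|-\tau j)_++(|W_{j'}|-\tau j')_+ .
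\]
Since $jq\ge t_0$, admissibility gives $\E V\le(j+j')/T\le1$. We also have
\[
S+N\le\tau(j+j')+V\le m+4+V.
\]
Together with $m-S\ge0$, this gives $m-S\ge N_+-4-V$. For large $\tau n$ it follows that
\[
\E(m-S)\ge\sqrt{m/(2\pi)}-5\ge\sqrt{\tau n}/4 .
\]
The run contributes $(q-1)(m-S)$ to $\sum_t(u_t-\mu_t)$, and no round contributes a negative amount. Summing over the runs,
\[
\E R_T\ge\frac1{20\tau}\cdot\frac q2\cdot\frac{\sqrt{\tau n}}4=\frac1{160}\sqrt{\frac T{p\tau}}.\qedhere
\]
\end{proof}

\begin{corollary}
There is an absolute constant $C_0$ such that, for $0<\tau\le c_0$ and $C_0d^2\log^2T/(p\tau^2)\le t_0\le T$, the minimax expected regret of admissible algorithms on $\mathcal I$ is within a factor $O(\log T)$ of
\[
d\sqrt{T/p}+\sqrt{T/(p\tau)}+t_0 .
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th3}. For the upper bound, use realized credits with $\lambda=1$ and with $\delta$ and $\kappa$ as in Corollary~\ref{simple}. On $\mathcal I$ we have $\E[\gap_t(r)^2]\le2+2\E(\bar\epsilon_t^+-\bar\epsilon_t^-)^2\le6$. Theorem~\ref{th2} and Cauchy--Schwarz give $\E(\gap_t(r)-\tau)_+\le\sqrt{12\delta}=1/T$, so the algorithm is admissible. Since $R_T\le T$, the failure event adds at most $1$ to the expected regret.
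\end{proof}

\subsection{Impact of Irregular Arms and Users}\label{need}
If either regularity condition is removed, no algorithm is both fair and of sublinear regret, even when $\bm\theta^*$ is known and there is no noise. Let $0<\tau\le1/9$ and let $4$ divide $T$. Each example consists of two streams, A and B, that share a first half in which two groups alternate. In that half, group $+$ has arms of means $0$ and $1$. Let $a$ be its expected mean reward there.

\emph{Without \eqref{level}.} The groups alternate throughout, and group $-$ always has a single arm of mean $1/2$. In the second half, group $+$ has a single arm, of mean $1/2$ in A and $1/2+3\tau$ in B. Giving group $+$ the mean $1/2+\tau$ in the first half is fair in A, and giving it $1/2-\tau$ is fair in B. If $a\le1/2$, the expected regret on A is at least $\tau T/4$. Otherwise the expected final gap on B is at least $3\tau/2$.

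\emph{Without \eqref{share}.} In the first half, group $-$ also has arms of means $0$ and $1$. Stream A continues in the same way. Stream B continues with users of group $-$ only, each with a single arm of mean $0$. If $a\le1/2$, the expected regret on A is at least $T/8$. Otherwise the expected final gap on B is at least $1/2-1/3\ge3\tau/2$.

\section{Conclusion}
The regret bound of Fair-LinUCB gives no control of the reward gap. We have shown that a threshold rule added to LinUCB controls the gap and competes with every fair plan chosen in hindsight, under adaptively chosen contexts. We have also determined, up to logarithmic factors, the shortest possible burn-in and the minimax regret for keeping the realized gap below a tolerance. The term $\sqrt{T/(p\tau)}$ is a price of fairness itself, since it appears even when the reward parameter is known and the unconstrained optimum is fair.

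Several questions remain. We have not closed the logarithmic gaps, and our lower bounds in $d$ use exponentially many arms, so small arm sets may allow better rates. Our groups are disjoint, and overlapping groups would need a new comparison argument. Finally, reward parity can require withholding reward from a leading group \cite{mittelstadt}. Our bounds show that Parity-LinUCB withholds little more than any fair plan must, but whether parity is the right goal depends on the application.

\end{document}
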